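# Anytime Multiplicative Updates Converge to Equalizing Equilibria in Every Congestion Game

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the long-run outcome of the standard no-regret form of multiplicative weights in atomic congestion games. Players sample their strategies, observe the resulting costs, and use learning rates proportional to $1/\sqrt t$. We prove that in every congestion game, with probability 1, their mixed strategies converge to a single Nash equilibrium on whose support the potential is constant. If the game has no ties, one pure equilibrium is played in all but finitely many rounds. The exponent $1/2$ is a sharp threshold: for rates $t^{-\alpha}$ with $0<\alpha<1$, this last statement holds in all congestion games without ties if and only if $\alpha\le 1/2$.

This strengthens the theorem of Kleinberg, Piliouras and Tardos, who obtained the larger set of weakly stable equilibria for the continuous-time limit, and an approximate version for a perturbed algorithm. Our main tool is a concentration inequality that runs backward in time.

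**Keywords:** Congestion Games, No-Regret Learning, Equilibrium Selection

## 1. INTRODUCTION

The Nash equilibria of a congestion game can differ enormously in quality, so it matters which of them learning players reach. Small regret alone says little about this, because it only places the average play near a coarse correlated equilibrium.

The load-balancing game of Koutsoupias and Papadimitriou [16] shows what is at stake. With $n$ players and $n$ identical machines, every pure equilibrium has makespan 1. Uniformly random play is also an equilibrium, and its expected makespan is $\Theta(\log n/\log\log n)$.

Kleinberg, Piliouras and Tardos [15] discovered that the multiplicative-weights algorithm Hedge [11] discriminates among equilibria. From almost every starting point, its continuous-time limit approaches the set of *weakly stable* equilibria. These are pure unless the edge costs lie in the zero set of a certain nonzero polynomial. Their guarantee for the discrete process is weaker. It requires a small fixed learning rate, which allows linear worst-case regret, and it requires artificial noise. It then gives approximate stability, in most rounds, with probability close to 1.

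**Our question.**
Does the unperturbed algorithm, run with the decreasing rates that make it a no-regret algorithm, select equilibria exactly and in every congestion game?

**Our results.**
Call a mixed profile *equalizing* if the potential is constant on its support. Equalizing Nash equilibria, introduced in [9], are weakly stable, and the converse fails. Let player $i$ use the rate $\beta_it^{-\alpha}$, with any $\beta_i>0$ and any prior of full support.

- For the regret-optimal exponent $\alpha=1/2$, in every congestion game, the mixed profile converges almost surely to one equalizing Nash equilibrium (Theorem 5.1). Costs need be neither generic nor monotone. On identical machines the limiting makespan is exactly optimal (Corollary 5.3).
- For every $\alpha\le1/2$, the fluctuations of the potential vanish at an explicit polynomial rate (Theorem 4.1). In a game without ties, play is eventually fixed at a pure equilibrium (Theorem 4.4). The exceptional games thus form an explicit finite union of hyperplanes.
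- For every $\alpha\in(1/2,1)$, there is a game without ties in which Hedge converges with positive probability to a costly, fully mixed, weakly stable equilibrium (Theorem 4.5).

These results are asymptotic, with constants that depend on the game. We do not treat the state-dependent rates allowed in the continuous-time part of [15]. For $\alpha<1/2$ in games with ties, we leave convergence to a single point open.

**Our techniques.**
There are two obstacles. The squared rates are not summable, so second-order changes in the potential cannot be neglected. Also, a mixed equilibrium can be degenerate to high order, so linearization need not show that it repels.

We overcome both by showing that the profile drawn in round $s$ behaves, in long sums, as if it had been drawn from the mixed profile of round $s+1$ (Lemma 3.2). The error is only logarithmic, because the state of Hedge has polynomially many possible values. We can therefore expand the potential by the trapezoid rule, which has no second-order term. This shows that the gradient of the potential is very small on average. The same lemma passes smallness from $k$-player interactions to $(k+1)$-player interactions, until none remain. After that, relative entropy becomes an approximate Lyapunov function, and real algebraic geometry gives convergence to a point.

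Several ingredients are borrowed. Averaging a forward and a backward martingale is the idea of Lyons and Zheng [19]. Comparing a path with its reversal is familiar from fluctuation theorems [8]. The cancellation behind our reversal is the one that makes continuous-time learning preserve volume (see [26]). The induction on interactions is in the spirit of Norris's lemma [21]. The last step adapts arguments of Kurdyka [17] and of Attouch and Bolte [4].

**Related work.**
Apart from [15], two papers are closest. Héliou, Cohen and Mertikopoulos [13] prove that exponential weights with decreasing steps converges almost surely to some Nash equilibrium in *generic* potential games. Their step size multiplies each new cost rather than the accumulated cost, and they also handle noisy and bandit feedback, which we do not. D'Andrea, Gensbittel and Renault [9] study sampled play with constant rates. They prove that a limit, *if it exists*, is an equalizing equilibrium, and they establish convergence for strong coordination games. Giannou et al. [12] characterize which equilibria are locally stable.

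More is known when players observe expected costs. The replicator equation converges pointwise in linear congestion games [23]. A discrete version almost always reaches a pure equilibrium in two-player coordination games without ties [20], while large steps can produce chaos [22]. Anagnostides et al. prove exponential lower bounds on the convergence time [2], and pointwise convergence for continuous-time learning with a Euclidean regularizer [3].

In stochastic approximation, the standard avoidance theorems assume linear instability [24, 5]. Step-size thresholds at degenerate points were found in one dimension by Karatapanis [14]. Our counterexample rests on a similar comparison of drift with noise.

## 2. MODEL AND PRELIMINARIES

**Congestion games.**
There are $n$ players. Player $i$ has a finite set $\mathcal S_i$ of strategies, each a set of edges, and $\mathcal S=\prod_i\mathcal S_i$. If $k_e(S)$ players use edge $e$ in the profile $S$, then player $i$ pays $c_i(S)=\sum_{e\in S_i}c_e(k_e(S))$. The numbers $c_e(k)$ are arbitrary reals. Rosenthal's potential [25], $\Phi(S)=\sum_e\sum_{k=1}^{k_e(S)}c_e(k)$, satisfies
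$$c_i(a,S_{-i})-c_i(b,S_{-i})=\Phi(a,S_{-i})-\Phi(b,S_{-i}).$$
Our convergence theorems use only this identity, so they hold in all finite potential games. The game has *no ties* if this difference is nonzero whenever $a\ne b$.

For a mixed profile $p=(p_{ia})$, write $p(S)=\prod_ip_{iS_i}$, and let $\mathbb E_p$ denote expectation over $S\sim p$. Put
$$\Psi(p)=\mathbb E_p\Phi(S),\qquad D(p)=\mathbb E_p|\Phi(S)-\Psi(p)|.$$
Thus $p$ is equalizing exactly when $D(p)=0$. In that case each player is indifferent among the strategies in her support against *every* pure profile in the others' supports. Weak stability [15] asks for this indifference only when a single opponent's choice is fixed.

**Multiplicative updates.**
Fix $\alpha\in(0,1)$, numbers $\beta_i>0$ and priors $\pi_{ia}>0$, and let $\eta_t=t^{-\alpha}$. In round $t=1,2,\dots$ the players independently draw the components of $S^t$ from
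$$p^t_{ia}\ \propto\ \pi_{ia}\exp\Big(-\beta_i\eta_t\sum_{s<t}c_i(a,S^s_{-i})\Big).\tag{1}$$
This is the usual anytime version of Hedge. Its expected regret is $O(\sqrt t)$ when $\alpha=1/2$ [7].

By shifting $\Phi$ and rescaling the costs and the $\beta_i$, we may assume $0\le\Phi\le1$. Define
$$v_{ia}(S)=\beta_i\Phi(a,S_{-i}),\qquad L^t=\sum_{s<t}v(S^s),\qquad y^t=-\eta_tL^t.$$
Then $p^t=P(y^t)$, where $P(y)_{ia}\propto\pi_{ia}e^{y_{ia}}$.

The letters $C$ and $c$ denote positive constants that may change from line to line. Like the constants in $O(\cdot)$, they depend only on the game and the parameters in (1).

**Gradients.**
For a function $f(p)$ and a vector $z$, set
$$(\nabla f)_{ia}=\sqrt{\beta_ip_{ia}}\Big(\frac{\partial f}{\partial p_{ia}}-\sum_bp_{ib}\frac{\partial f}{\partial p_{ib}}\Big),\qquad (J_pz)_{ia}=\sqrt{\frac{p_{ia}}{\beta_i}}\Big(z_{ia}-\sum_bp_{ib}z_{ib}\Big).$$
Let $H(p)=\sum_{i,a}\beta_i^{-1}p_{ia}\log(p_{ia}/\pi_{ia})$. At $p=P(y)$, differentiation gives
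$$\frac{d}{du}f(P(y+uz))\Big|_{u=0}=\langle\nabla f(p),J_pz\rangle,\qquad J_py=\nabla H(p).\tag{2}$$
Put $X(S,p)=J_pv(S)$ and $G=\|\nabla\Psi\|^2$. The quantities $X$, $H$ and $\nabla H$ are bounded. Moreover $\mathbb E_pX=\nabla\Psi$, and
$$G\le\mathbb E_p\|X\|^2=\sum_i\beta_i\,\mathbb E_p\mathrm{Var}(\Phi\mid S_{-i})\le C\,\mathrm{Var}_p\Phi\le CD.\tag{3}$$
We write $\Psi_s,D_s,G_s,H_s$ for the values at $p^s$.

## 3. THE DISCRETE-TIME PROCESS

In this section $\alpha\le1/2$. We show that the potential decreases up to a very small error, and deduce that its gradient is small on average.

**Setting up the increments.**
A *window* is a set of rounds $I=\{t,\dots,t+N-1\}$ with $1\le N\le\eta_t^{-2}$. When a window is under discussion, $\eta$ means $\eta_t$, and unmarked sums run over $s\in I$. Note that $N\le t$, that $1/t\le\eta^2$, and that $\eta/2\le\eta_s\le\eta$ for $t\le s\le t+N$.

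A statement holds *on late windows* if, with probability 1, it holds for all but finitely many windows. By the Borel–Cantelli lemma, a failure probability of $O(t^{-3})$ per window suffices. For example, if $\mu_s=O(\eta_s)$ are martingale differences, Azuma's inequality gives
$$\sum\mu_s=O\big(\eta\sqrt{N\log t}\big)=O\big(\sqrt{\log t}\big)\quad\text{on late windows.}\tag{4}$$

Let $Y_r(S,p)=\eta_rX(S,p)+\frac\alpha r\nabla H(p)$.

**LEMMA 3.1.** *For $s\in I$ the following hold.*

*(a) If $f$ is a fixed polynomial or $f=H$, then*
$$f(p^s)-f(p^{s+1})=\langle\nabla f(p^s),Y_s(S^s,p^s)\rangle+O\big(\eta^2\|X(S^s,p^s)\|+\eta^3\big).$$

*(b) The potential satisfies*
$$\Psi_s-\Psi_{s+1}=\tfrac12\sum_{r=s}^{s+1}\langle\nabla\Psi(p^r),Y_r(S^s,p^r)\rangle+O\big(\eta^3\sqrt{D_s+D_{s+1}}\big).$$

*(c) $\log\big(p^{s+1}(S^s)/p^s(S^s)\big)=\mu_s+O(\eta^2)$, where $\mu_s=O(\eta_s)$ is a martingale difference.*

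PROOF. The increment $z=y^{s+1}-y^s$ has two expressions:
$$z=-\eta_{s+1}v(S^s)-\Big(1-\frac{\eta_{s+1}}{\eta_s}\Big)y^s=-\eta_sv(S^s)-\Big(\frac{\eta_s}{\eta_{s+1}}-1\Big)y^{s+1}.$$
Both parentheses equal $\alpha/s+O(s^{-2})$, and $\|y^s\|=O(s\eta)$. Hence $\|z\|=O(\eta)$. Since $\eta_s-\eta_{s+1}=O(\eta^3)$, (2) gives
$$-J_{p^r}z=Y_r(S^s,p^r)+O(\eta^3)\qquad(r=s,s+1).\tag{5}$$
In particular $\nu:=\|J_{p^s}z\|=O(\eta\|X(S^s,p^s)\|+\eta^2)$.

For $0\le u\le1$ let $p(u)=P(y^s+uz)$, and write $p_{ia}(u)=p^s_{ia}e^{\omega_{ia}(u)}$. Then $\omega_{ia}'$ is $z_{ia}$ minus the mean of $z_i$ under $p_i(u)$. Also $-\omega_{ia}''$ and $-\omega_{ia}'''$ are the variance and third central moment of $z_i$. It follows that
$$\omega_{ia}=O(\eta),\qquad\omega_{ia}^{(k)}=O(\eta^k)\ \ (k=1,2,3),\qquad\sqrt{p^s_{ia}}\,\omega_{ia}'=O(\nu),\qquad\omega_{ia}''=O(\nu^2).$$

(a) We have $p_{ia}'(u)=O(\nu)$. The second derivatives of $p_{ia}(u)$ and of $p_{ia}(u)\log p_{ia}(u)$ are $O\big(\sqrt{p^s_{ia}}((\omega_{ia}')^2+|\omega_{ia}''|)\big)=O(\eta\nu)$. So $f(p(u))$ has second derivative $O(\eta\nu)$. Apply Taylor's theorem with (2) and (5).

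(b) Write $\Psi(p(u))-\Psi_s=\sum_S(\Phi(S)-\Psi_s)\,p(u)(S)$. The third derivative of $p(u)(S)$ is $O(\eta^3p^s(S))$, so that of $\Psi(p(u))$ is $O(\eta^3D_s)$. This bounds the error of the trapezoid rule for $\int_0^1\frac d{du}\Psi(p(u))\,du$. Evaluate the two endpoint derivatives by (2) and (5), and use $\|\nabla\Psi\|\le C\sqrt D$.

(c) Take $\mu_s=\sum_i\omega'_{iS^s_i}(0)$. The vector $z_i$ is determined by the past and by $S^s_{-i}$, so the $i$-th term has mean zero over the draw of $S^s_i$. □

**Reversing time.**
Of the two bounds in the next lemma, the first is standard. The second is not a martingale inequality, because $p^{s+1}$ depends on $S^s$.

**LEMMA 3.2.** *For each $t$, let $h_r(S,p)$, $t\le r\le2t$, be deterministic functions, which may depend on $t$, with $|h_r|\le1$ and $\mathbb E_ph_r(S,p)=0$ for all $p$. Put $V_r=\mathbb E_{p^r}h_r(S,p^r)^2$. On late windows, both*
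$$\Big|\sum h_s(S^s,p^s)\Big|\quad\text{and}\quad\Big|\sum h_{s+1}(S^s,p^{s+1})\Big|$$
*are at most $\sum V_s+C\log t$. The constant does not depend on the functions $h_r$.*

PROOF. Since we may replace $h$ by $-h$, upper bounds suffice. Let $Z_r(p)=\mathbb E_pe^{h_r(S,p)}$. As $e^x\le1+x+x^2$ for $|x|\le1$, we have $\log Z_r(p^r)\le V_r$. The product $\prod_{s\in I}e^{h_s(S^s,p^s)}/Z_s(p^s)$ has mean 1, so by Markov's inequality it is at most $t^3$ on late windows. This proves the first bound.

For any vector $L$, define a probability distribution on $\mathcal S$ by
$$q_s(S\mid L)=\frac{p(S)e^{h_{s+1}(S,p)}}{Z_{s+1}(p)},\qquad\text{where }p=P(-\eta_{s+1}L).$$
Consider
$$\mathcal R=\prod_{s\in I}\frac{q_s(S^s\mid L^{s+1})}{p^s(S^s)}.$$
Condition on the play before round $t$. The denominator is the probability of the path $(S^s)_{s\in I}$. So the expectation of $\mathcal R$ is the sum of the numerators over all paths.

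Group the paths by their endpoint $L^{t+N}$. The endpoint depends only on how often each profile occurs, so it has at most $(N+1)^{|\mathcal S|}$ values. For a fixed endpoint $L$, the numerator equals
$$\prod_{s\in I}q_s\Big(S^s\ \Big|\ L-\sum_{r\in I,\ r>s}v(S^r)\Big).$$
This expression sums to 1 over *all* sequences in $\mathcal S^N$: sum over $S^t$ first, then over $S^{t+1}$, and so on. Each group therefore contributes at most 1, and $\mathbb E\mathcal R\le(t+1)^{|\mathcal S|}$. By Markov's inequality, $\log\mathcal R\le C\log t$ on late windows.

On the other hand,
$$\log\mathcal R\ge\sum h_{s+1}(S^s,p^{s+1})-\sum V_{s+1}+\sum\log\frac{p^{s+1}(S^s)}{p^s(S^s)}.$$
The last sum is $O(\sqrt{\log t})$ by Lemma 3.1(c), (4) and $N\eta^2\le1$. Finally $\sum V_{s+1}\le\sum V_s+1$. □

**Decrease of the potential.**
Let $d_s=\eta_sG_s+\frac\alpha s\langle\nabla\Psi(p^s),\nabla H(p^s)\rangle$.

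**THEOREM 3.3.** *Fix $\theta\in(0,1]$ and a deterministic sequence $\sigma=\sigma_t\in(0,1]$. On late windows, if $D_s\le\sigma$ for $t\le s\le t+N$, then*
$$\Big|\Psi_t-\Psi_{t+N}-\sum d_s\Big|\le C\eta\sqrt\sigma\Big(\theta\sum G_s+\frac{\log t}\theta\Big),\tag{6}$$
*with $C$ independent of $\theta$ and $\sigma$. Consequently there is a constant $C_0$ such that, on late windows,*
$$\Psi_t-\Psi_{t+N}\ge\frac\eta4\sum G_s-C_0\,\eta\log t.\tag{7}$$

PROOF. Let $g(S,p)=\langle\nabla\Psi(p),X(S,p)-\nabla\Psi(p)\rangle$, so that $\mathbb E_pg=0$. The $r$-th inner product in Lemma 3.1(b) is $d_r+\eta_rg(S^s,p^r)$. By (3), $d_r=O(\eta\sqrt\sigma)$. Summing over the window gives
$$\Psi_t-\Psi_{t+N}-\sum d_s=\tfrac12\sum\eta_sg(S^s,p^s)+\tfrac12\sum\eta_{s+1}g(S^s,p^{s+1})+O(\eta\sqrt\sigma).$$
Where $D(p)\le\sigma$, (3) gives $|g|\le C\sqrt\sigma$ and $\mathbb E_pg^2\le C\sigma G$. For a small constant $c$, the functions
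$$h_r=\frac{c\,\theta\,\eta_r}{\eta\sqrt\sigma}\;g\;\mathbf 1[D(p)\le\sigma]$$
therefore satisfy the hypotheses of Lemma 3.2, with $V_r\le\theta^2G_r$. Its two bounds give (6).

For (7), take $\sigma=1$ and choose $\theta$ with $C\theta\le1/8$. Then use $d_s\ge\frac\eta2G_s-C\eta^2\sqrt{G_s}\ge\frac{3\eta}8G_s-O(\eta^3)$. □

Let $\mathcal C=\{\Psi(p):G(p)=0\}$ be the set of critical values. By Lemma 6.1, $\mathcal C$ is finite and $G\ge c\,\mathrm{dist}(\Psi,\mathcal C)^2$.

**THEOREM 3.4.** *Almost surely there is a $\Psi^*\in\mathcal C$ such that $|\Psi_t-\Psi^*|\le C\eta_t\log t$ for all large $t$. On late windows, $\sum G_s\le C\log t$.*

PROOF. The second claim follows from the first and (7). To prove the first, let $t_1=1$ and $t_{k+1}=t_k+\lfloor\eta_{t_k}^{-2}\rfloor$, and put
$$u_k=\Psi_{t_k},\qquad e_k=\eta_{t_k}\log t_k,\qquad\delta_k=\mathrm{dist}(u_k,\mathcal C),\qquad K=8C_0.$$
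We consider only large $k$. Then $\eta_s\log s$ decreases to 0, and $e_{k+1}\ge e_k/2$. By (7),
$$u_{k+1}-C_0e_k\le\Psi_s\le u_k+C_0e_k\qquad(t_k\le s\le t_{k+1}).\tag{8}$$
We claim that
$$\delta_k\ge Ke_k\quad\Longrightarrow\quad u_{k+1}\le u_k-\tfrac34\delta_k.\tag{9}$$
If this failed, (8) would keep $\Psi_s$ within $\frac78\delta_k$ of $u_k$, so $G_s\ge c\delta_k^2$ throughout the block. Then (7) would give
$$u_k-u_{k+1}\ge c\delta_k^2/\eta_{t_k}-C_0e_k\ge\delta_k\big(cK\log t_k-\tfrac18\big)>\delta_k,$$
a contradiction.

Choose $\gamma>0$ so that distinct critical values differ by at least $4\gamma$. Choose $k_0$ beyond which the above statements hold and $(K+C_0)e_k\le\gamma$. Call $\zeta\in\mathcal C$ *passed* if $\zeta-u_k\ge Ke_k$ for some $k\ge k_0$. While $\zeta-u_k\in[Ke_k,2\gamma]$, this difference equals $\delta_k$, and by (9) it grows by a factor of at least $7/4$ per block. If it exceeds $2\gamma$, its next value is at least $\gamma$ by (8). So for a passed $\zeta$ we have $u_k\le\zeta-\gamma$ for all large $k$.

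The minimum of $\Psi$ is a critical value and is never passed. Let $\Psi^*$ be the largest critical value that is not passed, and let $z_k=u_k-\Psi^*$. Then $z_k>-Ke_k$. For large $k$ there are two cases.

- If $z_k\ge Ke_k$, then $\delta_k\ge\min(z_k,\gamma)$, and (9) gives $z_{k+1}\le z_k-\frac34\min(z_k,\gamma)$.
- Otherwise (8) gives $z_{k+1}\le(K+C_0)e_k$.

Hence $z_k\le\gamma$ from some point on, and after that
$$\frac{z_{k+1}}{e_{k+1}}\le\max\Big(\frac{z_k}{2e_k},\,2(K+C_0)\Big).$$
So eventually $|z_k|\le2(K+C_0)e_k$, and (8) extends the bound to all rounds. □

## 4. EQUALIZING AND PURE EQUILIBRIA

The gradient vanishes at every mixed equilibrium, so Theorem 3.4 does not yet distinguish among them. The following theorem does.

**THEOREM 4.1.** *Let $\alpha\le1/2$. In every $n$-player congestion game, almost surely, for all large $t$,*
$$D(p^t)\le C\,t^{-\alpha/2^n}\sqrt{\log t}.$$
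*In particular, every limit point of $(p^t)$ is equalizing.*

**Interactions of order $k$.**
For a nonempty set $A$ of players and $a\in\prod_{i\in A}\mathcal S_i$, define
$$\chi_{A,a}(S,p)=\prod_{i\in A}\big(\mathbf 1[S_i=a_i]-p_{ia_i}\big),\qquad f_{A,a}(p)=\mathbb E_p[\Phi\,\chi_{A,a}],\qquad Q_k=\sum_{|A|=k}\sum_af_{A,a}^2.$$
The $f_{A,a}$ are polynomials; they are weighted components of the Hoeffding decomposition of $\Phi$. We have $\mathbb E_p\chi_{A,a}=0$ and $|\chi_{A,a}|,|f_{A,a}|\le1$.

**LEMMA 4.2.** *At every $p=P(y)$ we have $Q_1\le CG$ and $D^2\le C(Q_1+\dots+Q_n)$. For $1\le k<n$,*
$$\sum_{|A|=k}\sum_a\mathbb E_p\big[\chi_{A,a}\langle\nabla f_{A,a},X\rangle\big]\ge c\,Q_{k+1}-C\sqrt{Q_k}.$$

PROOF. The first bound follows from $f_{\{i\},a}=\sqrt{p_{ia}/\beta_i}\,(\nabla\Psi)_{ia}$.

For a profile $R$, expand $\mathbf 1[S=R]=\prod_i\big(p_{iR_i}+(\mathbf 1[S_i=R_i]-p_{iR_i})\big)$, multiply by $\Phi(S)$, and take expectations. This gives
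$$p(R)\big(\Phi(R)-\Psi\big)=\sum_{A\ne\emptyset}f_{A,R_A}\prod_{i\notin A}p_{iR_i}.$$
Summing absolute values over $R$ yields $D\le\sum_{A,a}|f_{A,a}|$, and hence the second bound.

For the third, fix $(A,a)$ and drop these subscripts. By (2),
$$\mathbb E_p[\chi\langle\nabla f,X\rangle]=\sum_j\beta_j\sum_bm_{jb}\frac{\partial f}{\partial y_{jb}},\qquad m_{jb}=\mathbb E_p[\Phi(b,S_{-j})\chi].$$
Suppose $j\notin A$. Then $m_{jb}$ does not depend on $p_j$, and $f=\sum_bp_{jb}m_{jb}$. So
$$\frac{\partial f}{\partial y_{jb}}=p_{jb}(m_{jb}-f)=f_{A\cup\{j\},(a,b)}.$$
Player $j$ thus contributes $\beta_j\sum_bp_{jb}(m_{jb}-f)^2\ge\beta_j\sum_bf_{A\cup\{j\},(a,b)}^2$.

Suppose $j\in A$. Then $f$ depends on $p_j$ only linearly through the factors $p_{ja_j}(\mathbf 1[S_j=a_j]-p_{jS_j})$. Differentiating them gives
$$\frac{\partial f}{\partial y_{jb}}=(\mathbf 1[a_j=b]-p_{jb})f_{A,a}-p_{ja_j}f_{A,(a_{-j},b)}=O\big(\sqrt{Q_k}\big).$$
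Summing over $j$, $A$ and $a$ completes the proof. □

PROOF OF THEOREM 4.1. Given $t$, put
$$\varepsilon_k=\eta^{2^{1-k}},\qquad\rho=\varepsilon_n,\qquad N=\lfloor\rho\eta^{-2}\rfloor,\qquad\ell=\rho^{-1}\log t,$$
so that $(\log t)/N\le2\eta^2\ell$. A bar denotes an average over the window of length $N$ starting at $t$. We show by induction on $k$ that, almost surely, $\overline{Q_k}\le C\varepsilon_k^2\ell$ for all large $t$. For $k=1$ this follows from Theorem 3.4 and $Q_1\le CG$.

Assume the claim for some $k<n$, and let $\theta=\eta/\varepsilon_k\le1$. For each $(A,a)$ with $|A|=k$, take $h=\theta f_{A,a}\chi_{A,a}$. By Lemma 3.1(a) and $\|p^{s+1}-p^s\|=O(\eta)$,
$$h(S^s,p^s)-h(S^s,p^{s+1})=\theta\eta_s\,\chi\langle\nabla f,X\rangle+O\big(\theta\eta|f|+\theta\eta^2\big),$$
where the right side is evaluated at $(S^s,p^s)$. By the two bounds of Lemma 3.2, the left side sums to at most $2\theta^2\sum f(p^s)^2+C\log t$. By (4), we may replace the main term on the right by its conditional expectation. Therefore
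$$\theta\sum\eta_s\,\mathbb E_{p^s}[\chi\langle\nabla f,X\rangle]\le C\Big(\theta\eta\sum|f(p^s)|+\theta^2\sum f(p^s)^2+\log t\Big).$$
Sum over $(A,a)$, divide by $\theta\eta N$, and apply Lemma 4.2 and Jensen's inequality:
$$\overline{Q_{k+1}}\le C\Big(\sqrt{\overline{Q_k}}+\overline{Q_k}/\varepsilon_k+\varepsilon_k\ell\Big)\le C\varepsilon_k\ell=C\varepsilon_{k+1}^2\ell.$$
This completes the induction.

By Lemma 4.2, some $s\in I$ has $D_s^2\le C\rho^2\ell=C\rho\log t$. Apply Lemma 3.1(a) to the coordinates of $p$, together with (4) and Theorem 3.4:
$$\|p^s-p^t\|\le C\Big(\eta\sum_{r\in I}\sqrt{G_r}+\eta\sqrt{N\log t}+N\eta^2\Big)\le C\sqrt{\rho\log t}.$$
Since $D$ is Lipschitz and $\sqrt\rho=t^{-\alpha/2^n}$, the theorem follows. □

**Games without ties.**
The next observation is standard; compare [9].

**LEMMA 4.3.** *Almost surely, if $p^t$ converges to some $p^*$, then $p^*$ is a Nash equilibrium, and every strategy that is not a best response to $p^*$ is played finitely often.*

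PROOF. The strong law for bounded martingale differences gives $L^t_{ia}/t\to\beta_i\mathbb E_{p^*}\Phi(a,S_{-i})$. If $a$ is not a best response, then $p^t_{ia}\le\exp(-\delta t^{1-\alpha})$ for some $\delta>0$ and all large $t$. So $p^*_{ia}=0$, and the conditional Borel–Cantelli lemma gives the second claim. □

**THEOREM 4.4.** *Let $\alpha\le1/2$. In every congestion game without ties, almost surely there is a pure Nash equilibrium $S^*$ such that $S^t=S^*$ for all large $t$.*

PROOF. Without ties, every equalizing profile is pure. By Theorem 4.1, $(p^t)$ has finitely many limit points. Its increments tend to zero, so it converges to a pure profile. By Lemma 4.3 this is an equilibrium. Best responses to it are unique, so all other strategies are played finitely often. □

**Sharpness of the exponent.**
We use the parity game, which appears in [9] as an example of a weakly stable equilibrium that is not equalizing.

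**THEOREM 4.5.** *Let $\frac12<\alpha<1$, and let $n\ge3$ satisfy $\alpha>\frac12+\frac1{2n-2}$. There is an $n$-player congestion game without ties, with nonnegative nondecreasing edge costs, in which every pure equilibrium has cost zero and the following holds. With uniform priors and $\beta_i=1$, Hedge converges with positive probability to the uniform profile, where each player has expected cost $1/2$.*

PROOF. Create an edge $e_R$ for each $R\in\{\pm1\}^n$ with $\prod_jR_j=-1$. It costs 1 when all $n$ players use it, and 0 otherwise. Strategy $a\in\{\pm1\}$ of player $i$ is the set $\{e_R:R_i=a\}$. Every player then pays $(1-\prod_jS_j)/2$. There are no ties, and the pure equilibria are the profiles of cost zero.

Let $W_i^t=\sum_{s<t}\prod_{j\ne i}S_j^s$. By (1), the conditional mean of $S_i^t$ is $m_i^t=\tanh(\eta_tW_i^t/2)$. Put $\gamma=\alpha-\frac1{2n-2}>\frac12$, and let $t_0-1$ be a large multiple of $2^n$. With positive probability every profile occurs equally often before round $t_0$, so that $W^{t_0}=0$. Condition on this event. For $t\ge t_0$,
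$$W_i^t=M_i^t+\sum_{s=t_0}^{t-1}\prod_{j\ne i}m_j^s,$$
where $M_i$ is a martingale that starts at zero and has increments bounded by 2. By Azuma's inequality, the event that $|M_i^t|\le t^\gamma/2$ for all $i$ and all $t\ge t_0$ has probability at least
$$1-2n\sum_{t\ge t_0}\exp(-t^{2\gamma-1}/32),$$
which is positive for large $t_0$.

On this event, induction shows that $|W_i^t|\le t^\gamma$ for all $i$ and $t\ge t_0$. Indeed, the bound at earlier times gives $\prod_{j\ne i}|m_j^s|\le s^{-(n-1)(\alpha-\gamma)}=s^{-1/2}$. Hence $|W_i^t|\le t^\gamma/2+2\sqrt t\le t^\gamma$. It follows that $|m_i^t|\le t^{\gamma-\alpha}\to0$. □

## 5. CONVERGENCE TO A SINGLE EQUILIBRIUM

When there are ties, the equalizing profiles form continua, and not all of them are equilibria. We now show that play cannot wander among them.

**THEOREM 5.1.** *Let $\alpha=1/2$. In every congestion game, for all $\beta_i>0$ and all priors of full support, $p^t$ converges almost surely to an equalizing Nash equilibrium.*

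**Entropy as a Lyapunov function.**
Put $w_s=2\sqrt s\,\nabla\Psi(p^s)+\nabla H(p^s)$. Then $\mathbb E_{p^s}Y_s(S,p^s)=w_s/(2s)$ and $d_s=\langle\nabla\Psi(p^s),w_s\rangle/(2s)$. A window may now have any length $N\le t$.

**LEMMA 5.2.** *On late windows,*
$$H_t-H_{t+N}=\sum\frac{\|w_s\|^2}{2s}+O(t^{-c}),\qquad\|p^{t+N}-p^t\|\le C\sum\frac{\|w_s\|}{2s}+O(t^{-c}).$$

PROOF. Let $\sigma=t^{-2^{-n-2}}$. By Theorem 4.1, for large $t$ we have $D_s\le\sigma$ for all $s\ge t$.

Let $f$ be $H$ or a coordinate of $p$, and sum Lemma 3.1(a) over the window. By (3) and (4), the error terms total $O(\sqrt\sigma+\eta\sqrt{\log t})$. To handle the main terms, apply Lemma 3.2 to
$$h_r=c\,\eta_r\sigma^{-1/2}\langle\nabla f,X-\nabla\Psi\rangle\,\mathbf 1[D(p)\le\sigma].$$
Here $|h_r|\le1$ because $\eta\le\sqrt\sigma$, and $V_r=O(\eta^2)$ by (3). So replacing $X$ by $\nabla\Psi$ changes the sum by $O(\sqrt\sigma\log t)$, and
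$$f(p^t)-f(p^{t+N})=\sum\frac{\langle\nabla f(p^s),w_s\rangle}{2s}+O(t^{-c}).\tag{10}$$
For the coordinates, this gives the second claim. For $f=H$, it reduces the first claim to showing that $\sum2\sqrt s\,d_s=O(t^{-c})$.

By (6) with $\theta=1$ and Theorem 3.4,
$$\Psi_t-\Psi_{t+N}=\sum d_s+O(t^{-1/2-c}).\tag{11}$$
Let $\kappa$ be as in Lemma 6.1, and put $\delta=\kappa/4$. If $N\le2t^{1-\delta}$, then
$$\sum d_s\ge-\frac Ct\sum\sqrt{G_s}\ge-Ct^{-1/2-\delta/2}\sqrt{\log t}.$$
Over such a window, $\Psi$ therefore rises by at most $O(t^{-1/2-c})$.

By Theorem 3.4, the $\lfloor t^{1-\delta}\rfloor$ rounds before $t$ include one with $G_s\le Ct^{\delta-1}\log t$, and so do the $\lfloor t^{1-\delta}\rfloor$ rounds after $t$. At both of these rounds $\Psi^*$ is the nearest critical value. As $(1-\delta)(1+\kappa)\ge1+\kappa/2$, Lemma 6.1 gives $|\Psi_s-\Psi^*|=O(t^{-1/2-c})$ there. The earlier round bounds $\Psi_t$ from above and the later one from below. Hence
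$$|\Psi_t-\Psi^*|=O(t^{-1/2-c})\quad\text{for all large }t.$$
By (11), every partial sum of the $d_s$ over a late window is now $O(t^{-1/2-c})$. Summation by parts against the increasing weights $2\sqrt s\le3\sqrt t$ gives $\sum2\sqrt s\,d_s=O(t^{-c})$. □

PROOF OF THEOREM 5.1. Let $I_k=\{2^k,\dots,2^{k+1}-1\}$ and $F_k=\sum_{s\in I_k}\|w_s\|^2/(2s)$. Note that $\sum_{s\in I_k}1/(2s)\in[\frac14,\frac12]$. By Lemma 5.2 and the Cauchy–Schwarz inequality, for large $k$,
$$\|p^s-p^{2^k}\|\le C\sqrt{F_k}+C2^{-ck}\qquad(2^k\le s\le2^{k+1}).$$
Convergence will thus follow from $\sum_k\sqrt{F_k}<\infty$.

Since $H$ is bounded, Lemma 5.2 shows that $T_k=\sum_{j\ge k}F_j$ is finite and that $H_t$ has a limit $H^*$. It also shows that $H_s-H^*\ge T_{k+1}-C2^{-ck}$ for $s\in I_k$.

Choose $s\in I_k$ with $\|w_s\|\le2\sqrt{F_k}$, which is at most 1 for large $k$. Apply Lemma 6.2 to $p^s$ with $\lambda=1/(2\sqrt s)$, and let $\psi$ be the function it associates with $H^*$. We obtain numbers $z_k\to0$ and a sequence $e_k=C2^{-ck}$ such that, for large $k$,
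$$z_k\ge T_{k+1}-e_k,\qquad\text{and}\qquad\psi(z_k)\le2\sqrt{F_k}+e_k\ \text{ if }z_k>0.$$

Let $B_k=\int_{T_{k+2}}^{T_{k+1}}du/\psi(u/2)$, which is a summable sequence. If $T_{k+1}\le2e_k$, then $\sqrt{F_{k+1}}\le\sqrt{2e_k}$. Otherwise $z_k\ge T_{k+1}/2$, and the monotonicity of $\psi$ gives
$$F_{k+1}=T_{k+1}-T_{k+2}\le\psi(T_{k+1}/2)B_k\le\big(2\sqrt{F_k}+e_k\big)B_k.$$
Using $\sqrt{xy}\le x/4+y$, we find in both cases that
$$\sqrt{F_{k+1}}\le\tfrac12\sqrt{F_k}+\tfrac14e_k+B_k+\sqrt{2e_k}.$$
Hence $\sum_k\sqrt{F_k}<\infty$, and $p^t$ converges. The limit is equalizing by Theorem 4.1, and it is a Nash equilibrium by Lemma 4.3. □

**Load balancing.**
The game in the introduction has many ties, so results for generic costs do not apply to it.

**COROLLARY 5.3.** *Let $n$ players each choose one of $m$ machines that share a strictly increasing cost function, and let $\alpha=1/2$. Almost surely, every profile in the support of $p^*=\lim p^t$ has the optimal makespan $\lceil n/m\rceil$. If $m$ divides $n$, one optimal assignment is played in all but finitely many rounds.*

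PROOF. As noted in [15] for weakly stable equilibria, each machine lies in the support of at most one randomizing player. Indeed, suppose $i$ and $j$ both randomize and both use $e$, and let $e'$ be another machine used by $i$. Moving $j$ off $e$ strictly lowers $i$'s cost on $e$ and does not lower it on $e'$. So $i$ cannot be indifferent both before and after the move.

Suppose a profile in the support puts load $K$ on machine $e$. Some player there has expected cost at least $c_e(K)$: the randomizing player if one is present, and any player otherwise. Every other machine must then carry at least $K-1$ non-randomizing players, or she would gain by moving to it. Thus $n>m(K-1)$, that is, $K\le\lceil n/m\rceil$.

If $m$ divides $n$, every profile in the support is perfectly balanced, so no player randomizes. The equilibrium is strict, and Lemma 4.3 applies. □

## 6. REAL ALGEBRAIC GEOMETRY REVIEW

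This section proves the two deterministic lemmas used above. Following Akin [1], substitute $p_{ia}=\beta_ix_{ia}^2/4$, where $x$ ranges over the product of spheres
$$M=\Big\{x:\sum_ax_{ia}^2=4/\beta_i\text{ for all }i\Big\}.$$
For $x\ge0$, the operator $\nabla$ of Section 2 is the ordinary gradient on $M$, and we use the same symbol on all of $M$. The function $\Psi$ becomes a polynomial. The function $H$ is $C^1$ on $M$, and $\nabla H$ is Hölder continuous because $x\log|x|$ is.

We use four published facts.

**(F1)** *Łojasiewicz's gradient inequality* (see [17]). Near any point $x_0$, a real analytic function $f$ satisfies $|f-f(x_0)|^\vartheta\le C\|\nabla f\|$ for some $C$ and some $\vartheta\in[\frac12,1)$.

**(F2)** *Łojasiewicz's comparison inequality* [6, Section 2.6]. Let $g_1,g_2$ be continuous semialgebraic functions on a compact semialgebraic set. If $g_2$ vanishes wherever $g_1$ does, then $|g_2|\le C|g_1|^c$ for some $C,c>0$.

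**(F3)** *Thom's $a_f$ condition* [18]. A continuous semialgebraic function admits a finite stratification satisfying this condition, compatible with any given semialgebraic subset. We need the following consequence. The critical set of $\Psi$ on $M$ has a finite partition into semialgebraic $C^1$ manifolds such that, whenever noncritical points $x_k$ tend to a critical point $x$, every limit of $\nabla\Psi(x_k)/\|\nabla\Psi(x_k)\|$ is orthogonal at $x$ to the piece containing $x$.

**(F4)** *O-minimality of the real exponential field* [27, 10]. Call a set *definable* if it is first-order definable over the reals from polynomials and $\exp$. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection. A definable real function on $(0,1)$ is $C^1$ and monotone on some interval $(0,z_0]$.

**LEMMA 6.1.** *The set $\mathcal C$ is finite, and there is a $\kappa\in(0,1]$ such that $\mathrm{dist}(\Psi(p),\mathcal C)\le C\,G(p)^{(1+\kappa)/2}$ for all $p$.*

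PROOF. Cover the compact critical set by finitely many neighborhoods from (F1), centered at critical points. Each contains only one critical value, and outside their union $G$ is bounded away from zero. Let $1+\kappa$ be the smallest of the numbers $1/\vartheta$. □

The last lemma is a gradient inequality for $\Psi/\lambda+H$ that holds uniformly as $\lambda\to0$.

**LEMMA 6.2.** *For every real $H^*$ there are $z_0>0$ and a nondecreasing function $\psi:(0,z_0]\to(0,1]$, with $\int_0^{z_0}dz/\psi(z)<\infty$, that have the following property. Let $0<\lambda\le1$, and suppose $w=\nabla\Psi(p)/\lambda+\nabla H(p)$ has norm at most 1. Then there is a real $z$ such that*
$$|z-(H(p)-H^*)|\le C\lambda^c,\qquad\text{and}\qquad\psi(z)\le\|w\|+C\lambda^c\ \text{ if }0<z\le z_0.$$

PROOF. Let $B=1+\max\|\nabla H\|$, and let $\Gamma$ be the closure of
$$\big\{(x,\nabla\Psi(x)/\lambda,\lambda):\ x\in M,\ 0<\lambda\le1,\ \|\nabla\Psi(x)\|\le B\lambda\big\}.$$
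Let $\Lambda=\{(x,\xi):(x,\xi,0)\in\Gamma\}$. Both sets are nonempty, compact and semialgebraic. By (F2), every $(x,\xi,\lambda)\in\Gamma$ has $\mathrm{dist}((x,\xi),\Lambda)\le C\lambda^c$. For $p$ and $\lambda$ as in the statement, the Hölder continuity of $H$ and $\nabla H$ therefore gives a point $(x,\xi)\in\Lambda$ with
$$|H(x)-H(p)|\le C\lambda^c,\qquad\|\xi+\nabla H(x)\|\le\|w\|+C\lambda^c.$$
We take $z=H(x)-H^*$. It remains to find a suitable $\psi$ below the definable function
$$\mu(z)=\min\Big(\{1\}\cup\big\{\|\xi+\nabla H(x)\|:(x,\xi)\in\Lambda,\ H(x)=H^*+z\big\}\Big).$$

By (F4), for small $z_0$ the second set is either empty for all $z\in(0,z_0]$ or nonempty for all of them. In the first case take $\psi=1$. In the second, choose a definable minimizer $(x(z),\xi(z))$ of $\|\xi+\nabla H(x)\|$ at level $z$. Since $\nabla\Psi(x)=\lambda\xi$ on $\Gamma$, each $x(z)$ is a critical point of $\Psi$. After shrinking $z_0$, we may assume that $\mu$ is monotone, and that the curve $x(z)$ is $C^1$, has monotone coordinates, and lies in one piece from (F3).

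The vector $\xi(z)$ is zero or a multiple of a limit of normalized gradients, so it is orthogonal to $x'(z)$. Differentiating $H(x(z))=H^*+z$ now gives
$$1=\langle\xi(z)+\nabla H(x(z)),\,x'(z)\rangle.$$
Hence $\mu(z)>0$ and $1/\mu(z)\le1+\|x'(z)\|$. A bounded curve with monotone coordinates has finite length, so $1/\mu$ is integrable. Take $\psi=\mu$ if $\mu$ is nondecreasing, and $\psi\equiv\mu(z_0)$ otherwise. □
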